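# How Much Can Efficient Data Subset Selection Gain in Regression? A Tight $k/n$ Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

Selecting $k$ of $n$ training examples is worthwhile only if it improves on sampling them uniformly. We determine how much of the best possible improvement a polynomial-time algorithm can guarantee for the validation-constrained ridge regression objective of Sivasubramanian, Iyer, Ramakrishnan and De. In the regime where they prove $\alpha$-submodularity, and for a fixed number of validation constraints, the answer is $\Theta(k/n)$ unless NP = RP. First, we show that no algorithm can guarantee a $12k/n$ fraction of the optimal gain over uniform weights. This holds at every budget $n^{\Omega(1)}\le k\le n/2$, even when $\alpha$ is arbitrarily close to 1. We then design an algorithm that guarantees a $k/(9n)$ fraction. Finally, we show that neither restriction can be dropped. Weak regularization forces a nearly proportional loss, and with many validation constraints it is NP-hard to decide whether any subset is better than any other.

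## 1 Introduction

Data selection lowers the cost of learning by training on a small part of the data. Sivasubramanian et al. [1] formulate it as the minimization of a regularized squared loss, jointly over the model and a $k$-subset, with penalties for exceeding an error bound on each of $Q$ validation sets. They prove that the resulting set function is $\alpha$-submodular under strong regularization, and they derive an approximation ratio for their algorithm SELCON.

Such a ratio does not say whether selection has helped. When regularization is strong and the labels have similar magnitudes, every subset has a good ratio. Moreover, the experiments in [1] often find a random subset, trained with the same constraints, to be competitive. This raises the question of whether the guarantee can be strengthened to secure a substantial share of the improvement that the best subset offers.

### 1.1 Present work

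We answer this question for linear models, up to an absolute constant. Our contributions are as follows.

**A measure of gain.** We compare a subset with uniform weights on all examples, and with a random subset (Section 2). In the regime of [1], these baselines differ by at most $y_{\max}^2/16$.

**Limits of efficient selection.** We prove that the recoverable fraction of the gain is $O(k/n)$ (Section 3). For instance, with a 1% budget no efficient algorithm can guarantee 12% of the gain. The hard instances are explicit datasets, and the only assumption is NP ≠ RP.

**A matching algorithm.** Let $A(S)$ be the advantage of $S$ over a random subset, let $A^*$ be its maximum, and let $\rho$ be the inverse regularization strength defined in (2) below. Our algorithm BlockSel (Section 4) runs in polynomial time for fixed $Q$ and satisfies
$$\mathbb E\,A(\hat S)\ \ge\ \frac{k}{8n(1+\rho)}\,A^*-\rho\,y_{\max}^2 .$$
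Each feature of this guarantee is accounted for by a lower bound.

| Feature | Lower bound |
|---|---|
| The factor $k/n$ | Optimal up to a constant (Theorem 2) |
| The additive term | Without it, only $O(k^2/n^2)$ is possible when $k\ge n^{1/2+\Omega(1)}$ (Theorem 3) |
| The factor $1/(1+\rho)$ | Its exponent is optimal (Theorem 4) |
| Fixed $Q$ | No inverse-polynomial fraction is possible if $Q$ may reach $n^\epsilon$ (Theorem 5) |

### 1.2 Related work

The only lower bound in [1] is NP-hardness of exact optimization. Curvature-dependent lower bounds for submodular minimization [2] concern abstract value oracles and do not apply to an algorithm that sees the data. Without validation constraints, the problem is ridge-penalized least trimmed squares; see [3] for recent exact methods. Price et al. [4] prove inapproximability of robust regression using unregularized instances of optimal loss zero, which lie outside the regime of [1]. Other works study whether good subsets exist [5] or can be identified statistically [6]. We know of no earlier bound on the efficiently recoverable gain as a function of $k/n$.

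The idea of measuring the advantage over a random solution comes from Håstad and Venkatesh [7]. For quadratic forms on the unbiased hypercube, this advantage is hard to approximate [8], while positive semidefinite forms have the constant threshold $2/\pi$ [9, 10]. We use both sides of the latter result. Our reductions amplify the constant gap of Briët, Regev and Saket [10] to gaps of order $n/k$ and $n^2/k^2$. Our algorithm turns Nesterov's rounding [9] into a partition of the data.

We also borrow several tools. The partition objective appears in kernel clustering [11], the comparison of consecutive sorted blocks in sparse recovery [12], and low-dimensional vertex enumeration in convex combinatorial optimization [13]. Theorem 4 uses an encoding familiar from maximum feasible subsystem problems [14]. Theorem 5 is closely related to the hardness of zonotope containment [15].

## 2 Problem formulation

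### 2.1 Notation

The training examples are $(x_i,y_i)_{i\in[n]}$, and $M_q(w)$ is the mean squared error of $w^\top x$ on the $q$th validation set. All training and validation examples satisfy $\|x\|\le x_{\max}$ and $y_{\min}\le|y|\le y_{\max}$. The parameters are $\lambda>0$, $C\ge 0$, $\delta\ge0$ and a budget $k\le n/2$. Put
$$\gamma=k/n,\qquad \Lambda=\lambda k,\qquad \mathcal P=\Big\{p\in[0,1]^n:\sum_i p_i=k\Big\}.$$
We identify a $k$-set with its indicator vector and write $|z|=\sum_i z_i$ for $z\ge0$.

### 2.2 Problem setting

For $p\in\mathcal P$, define
$$F(p)=\min_w\Big\{\Lambda\|w\|^2+\sum_i p_i(y_i-w^\top x_i)^2+C\sum_{q=1}^Q\big(M_q(w)-\delta\big)_+\Big\}.\tag{1}$$
On $k$-sets, $f(S)=F(S)$ is the objective of [1] with its slack variables eliminated. For linear models, their primal and dual objectives coincide.

The function $F$ is concave. Any $p\in\mathcal P$ can be rounded to a set $S$ with $f(S)\le F(p)$, by training with weights $p$ and keeping the $k$ smallest squared residuals. This is the concentration step of [16].

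We set
$$\rho=(k+CQ)\,x_{\max}^2/\Lambda .\tag{2}$$
The condition for $\alpha$-submodularity in [1] is $\lambda\ge16(1+CQ)^2x_{\max}^2y_{\max}^2/y_{\min}^2$. It implies $\rho\le1/16$.

### 2.3 The gain of a subset

Let $S_{\rm rand}$ be a uniformly random $k$-set. Define the *gain* and the *advantage* by
$$G(p)=F(\gamma\mathbf 1)-F(p),\qquad A(S)=\mathbb E f(S_{\rm rand})-f(S).$$
Let $G^*$ and $A^*$ be their maxima over $k$-sets. When $C=0$, the baseline $F(\gamma\mathbf 1)$ is the full-data objective multiplied by $k/n$.

A randomized algorithm *recovers a fraction $r$* if its output satisfies $\mathbb E\,G(\hat S)\ge rG^*$. The two baselines are related as follows (proof in Appendix A).

**Proposition 1.** *The difference $G(S)-A(S)$ is independent of $S$ and lies in $[0,\rho y_{\max}^2]$.*

Thus, for $r\le1$, the guarantee $\mathbb E A(\hat S)\ge rA^*$ implies $\mathbb E G(\hat S)\ge rG^*$. Lower bounds for the gain therefore apply to the advantage as well.

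**Discussion on SELCON.** Take $C=0$, $\lambda>16$ and all labels equal to 1. Give half of the examples the scalar feature $+1$ and the rest $-1$, so that $G^*=k/(1+\lambda)$. All singletons have the same value $f_1>0$. By $\hat\alpha$-submodularity, SELCON scores each current member at most $f_1$, and it scores each other example $f_1/\hat\alpha>f_1$. Hence it returns its initial subset. From a random start, its expected advantage is zero.

## 3 Limits on the recoverable gain

Throughout this section we assume NP ≠ RP and consider randomized polynomial-time algorithms on rational inputs. Fix $\kappa,\epsilon\in(0,1)$ and any polynomial-time computable budget with $n^\kappa\le k(n)\le n/2$ for large $n$. Proofs are in Appendix B.

Theorems 2, 3 and 5 hold for every fixed rational $\lambda>0$. For large $\lambda$, their instances satisfy the hypotheses of [1] with $\hat\alpha$ as close to 1 as desired.

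### 3.1 Dependence on the budget

**Theorem 2.** *No algorithm recovers a fraction $12k/n$. This holds even for instances with $C=0$, $\|x_i\|^2\le2$, $y_i\in[1,1+\epsilon]$ and $G^*\ge k^{1-\epsilon}$.*

*Proof sketch:* We hide at most $k$ informative examples among featureless ones and give them slightly larger labels. The excess label acts as a price. We choose it so that only a subset witnessing a yes-instance of an NP-hard problem can save more than it pays. Without such a subset, an algorithm can only avoid the price paid by the baseline, which puts weight $k/n$ on each informative example.

### 3.2 Exact comparison with a random subset

**Theorem 3.** *If $\kappa>1/2$, no algorithm guarantees $\mathbb E A(\hat S)\ge35(k/n)^2A^*$. This holds even for $C=0$, $\|x_i\|\le1$ and $y_i\in[1,1+\epsilon]$.*

The instances used here have $A^*=O(1/\lambda)$, the scale at which the two baselines can differ.

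### 3.3 Dependence on the regularization

**Theorem 4.** *Fix $c>0$ and let $\lambda=1/\lceil n^c\rceil$. No algorithm recovers a fraction $\lambda^{1-\epsilon}$, even for $C=0$, $\|x_i\|\le2$ and $y_i=1$.*

### 3.4 Dependence on the validation constraints

**Theorem 5.** *Fix a rational $c>0$. Consider instances with $Q\le n^\epsilon$, $CQ=c$, $\delta=1$, $x_{\max}\le1$ and all labels equal to 1. It is NP-hard to decide whether $f$ takes two different values on $k$-sets. Moreover, no algorithm recovers an inverse-polynomial fraction.*

## 4 The BlockSel algorithm

As in the perfect-training analysis of [1], we treat convex programs as exactly solvable.

### 4.1 Outline of BlockSel

**Two-sided bounds on the gain.** Let $w_0$ attain $F(\gamma\mathbf 1)$, and let $r_i=y_i-w_0^\top x_i$. Define
$$\ell(p)=-\sum_i(p_i-\gamma)r_i^2,\qquad g(p)=\sum_i(p_i-\gamma)r_ix_i .$$
Let $B$ be the orthogonal projection onto the span of the gradients $\nabla M_q(w_0)$. Let $W$ be the matrix with columns
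$$W_i=\Lambda^{-1/2}(I-B)\Big(r_ix_i-\frac1n\sum_j r_jx_j\Big).$$
Then $W\mathbf 1=0$ and $Wp=\Lambda^{-1/2}(I-B)g(p)$ on $\mathcal P$. The next lemma is proved in Appendix C.1.

**Lemma 6.** *There is a convex function $\phi$ on the range of $B$, with $0\le\phi(u)\le\|u\|^2/\Lambda$, such that $h(p)=\phi(Bg(p))+\|Wp\|^2$ satisfies*
$$\ell(p)+\frac{h(p)}{1+\rho}\ \le\ G(p)\ \le\ \ell(p)+h(p)\qquad(p\in\mathcal P).$$

**Cancelling the linear term.** A set with large $\|Wp\|$ may have very negative $\ell(p)$. We therefore construct a partition, over which $\ell$ averages to zero.

Given $v\in\mathbb R^n$, arrange the examples as unit intervals in $[0,n]$ in decreasing order of $v_i$. Cut $[0,n]$ into $J=\lfloor n/k\rfloor$ blocks of length $m=n/J$. Let $p^j_i$ be $k/m$ times the length of example $i$ inside block $j$. These *block vectors* lie in $\mathcal P$ and average to $\gamma\mathbf 1$. They have the following property (proof in Appendix C.2).

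**Lemma 7.** *If $\sum_i v_i=0$, $0\le\sigma_i\le\frac12$ and $\sum_i\sigma_i^2\le k$, then*
$$\frac1J\sum_j\langle v,p^j\rangle^2\ \ge\ \frac{\gamma}{3.5}\Big(\sum_i\sigma_i|v_i|\Big)^2 .$$

**Algorithm 1 (BlockSel).**

1. For each vertex of the image of $\mathcal P$ under $p\mapsto(\ell(p),Bg(p))$, list a $k$-set that maps to it.
2. Maximize $\langle W^\top W,Z\rangle$ subject to $Z\succeq bb^\top$ and $\operatorname{diag}Z=b\in\mathcal P$. Add $b$ to the list.
3. Put $\Sigma=Z-bb^\top$ and $\sigma_i=\sqrt{\Sigma_{ii}}$. Draw $\zeta\sim N(0,\Sigma)$ and set $\chi_i=\sigma_i\operatorname{sign}\zeta_i$.
4. Add the block vectors of $v=W^\top W\chi/\|W\chi\|$ to the list, taking $v=0$ if $W\chi=0$.
5. Round every listed vector as in Section 2.2, and return the best set.

### 4.2 Approximation guarantee

The following result is proved in Appendix C.3.

**Theorem 8.** *BlockSel runs in time $n^{O(Q+1)}$ times a polynomial in the input size, and*
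$$\mathbb E\,G(\hat S)\ \ge\ \frac{k}{8n(1+\rho)}\,G^* .$$

**Discussion on the guarantee.** The constant does not depend on $Q$, the dimension or the labels. Proposition 1 gives the bound on the advantage stated in Section 1.1. In the regime of [1] we have $8(1+\rho)<9$. For fixed $Q$, the optimal recoverable fraction therefore lies between $k/(9n)$ and $12k/n$.

## 5 Conclusion

For the strongly regularized linear problem of [1] with a fixed number of validation constraints, efficient selection can guarantee a $\Theta(k/n)$ fraction of the optimal gain and no more. Our results concern the worst-case value of the selection objective, and make no claim about test error.

Three questions remain open: the leading constant, whether Theorem 3 has a nearly matching algorithm, and the joint dependence on $n/k$ and $\rho$ when both grow.

# Appendix

## A Proof of the result in Section 2

The difference in Proposition 1 equals $\mathbb E\,G(S_{\rm rand})$. It is nonnegative because $G$ is convex and $G(\gamma\mathbf 1)=0$.

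The indicator of $S_{\rm rand}$ has covariance
$$\gamma\,\frac{n-k}{n-1}\Big(I-\frac1n\mathbf 1\mathbf 1^\top\Big)\preceq\gamma I.\tag{3}$$
Lemma 6 gives $G\le\ell+\|g\|^2/\Lambda$. Since $\mathbb E\,\ell(S_{\rm rand})=0$,
$$\mathbb E\,G(S_{\rm rand})\le\frac{x_{\max}^2}{\Lambda}\,\gamma\sum_i r_i^2\le\frac{x_{\max}^2}{\Lambda}F(\gamma\mathbf 1).$$
Taking $w=0$ in (1) gives $F(\gamma\mathbf 1)\le(k+CQ)y_{\max}^2$. ∎

## B Proofs of the results in Section 3

### B.1 Preliminaries

In each reduction, $n$ is a sufficiently large polynomial in the size of the source instance. The following observation converts a selection algorithm into a decision algorithm.

**Lemma 9.** *Let $\beta$ be either baseline. Suppose that a reduction from an NP-hard problem produces an instance and a threshold $\tau$, with $f(S)<\tau$ decidable in polynomial time, such that:*

- *in the no case, $f(S)\ge\tau$ for every $S$;*
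- *in the yes case, $D=\beta-\min_S f(S)>0$ and $\beta-\tau\le r_0D$, where $r_0\ge0$.*

*If a polynomial-time algorithm achieves $\mathbb E[\beta-f(\hat S)]\ge rD$ in the yes case, and $r-r_0\ge1/\mathrm{poly}(n)$, then NP = RP.*

*Proof.* In the yes case, $rD\le r_0D+D\Pr[f(\hat S)<\tau]$. Polynomially many runs therefore find a set with $f(S)<\tau$ with high probability. In the no case, no such set exists. ∎

**Fact 10** ([10], Lemmas 3.2, 3.3 and 4.1). *For every constant $c>2/\pi$, given a rational subspace $\mathcal H\subseteq\mathbb R^N$, it is NP-hard to distinguish the following cases.*

- *Yes: $\mathcal H$ contains a vector in $\{\pm1\}^N$.*
- *No: $\|u\|_1\le\sqrt{cN}\,\|u\|$ for every $u\in\mathcal H$.*

Here $\mathcal H$ is the range of the operator $(a_v)_v\mapsto(\sum_i a_v(i)\omega_i)_{v,\omega}$ constructed in [10], where $\omega$ runs over sign vectors. That operator is an isometry for the normalized $L_2$ norms, so its norm bound takes the stated form.

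We fix $c=23/36>2/\pi$. Let $\Pi$ be the orthogonal projection onto $\mathcal H$, which is rational and computable in polynomial time. In the no case, $\|\Pi s\|^2=\langle s,\Pi s\rangle\le\|s\|_\infty\|\Pi s\|_1$, so
$$\|\Pi s\|^2\le\tfrac{23}{36}N\|s\|_\infty^2\qquad\text{for all }s.\tag{4}$$
Direct sums of copies of $\mathcal H$ preserve both cases, so we may assume that $N$ is large.

We also use the closed form for $C=0$:
$$F(p)=\sum_i p_iy_i^2-u^\top H^{-1}u,\qquad u=\sum_i p_iy_ix_i,\quad H=\Lambda I+\sum_i p_ix_ix_i^\top.\tag{5}$$

### B.2 Proof of Theorem 2

**A form that is nonpositive in the no case.** For $z=(z^+,z^-)\in\mathbb R^{2N}$, put $s=z^+-z^-$ and $t=\mathbf 1^\top z/N$. Define a linear map $X$ and a function $\psi$ by
$$Xz=\big(\tfrac76\Pi s,\ t\mathbf 1_N\big),\qquad \psi(z)=\|Xz\|^2-2Nt=\tfrac{49}{36}\|\Pi s\|^2-Nt(2-t).$$
Each column $X_j$ has squared norm at most $49/36+1/N\le2$. Moreover,
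$$\|Xz\|^2\le\tfrac{49}{36}\big(\|z^+-z^-\|^2+\|z^++z^-\|^2\big)\le3\|z\|^2.$$

In the yes case, take a sign vector $s\in\mathcal H$ and set $z^\pm=(\mathbf 1\pm s)/2$. Then $t=1$ and $\psi(z)=13N/36$.

In the no case, let $z\in[0,1]^{2N}$ and $a=\min(t,2-t)\in[0,1]$. Since
$$s_i^2\le|s_i|\le\min(z_i^++z_i^-,\ 2-z_i^+-z_i^-),$$
we have $\|\Pi s\|^2\le Na$. Together with (4) and $49/36=2-c$, this gives
$$\psi(z)/N\le(2-c)\min(a,c)-a(2-a)\le0.$$
The last inequality holds for $a\le c$ because $2-c\le2-a$. It holds for $c\le a\le1$ because $a(2-a)$ is increasing there.

**The dataset.** Let $T=\lfloor k/(2N)\rfloor$, $\eta=T/\Lambda\le1/(2\lambda N)$ and $y=1+\eta$. Include $T$ copies of $(X_j/y,\,y)$ for each $j\in[2N]$. The remaining examples, of which there are at least $k$, equal $(0,1)$.

Given $p\in\mathcal P$, let $Tz_j$ be its total weight on the copies of column $j$. In (5) we then have
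$$\sum_i p_iy_i^2=k+T\eta(2+\eta)|z|,\qquad u=TXz,\qquad \Lambda I\preceq H\preceq\Lambda(1+3\eta)I.$$
Using $\|Xz\|^2\le3|z|$, we obtain
$$T\eta\big(\psi(z)-10\eta|z|\big)\le k-F(p)\le T\eta\,\psi(z).\tag{6}$$

**The gap.** In the no case, (6) gives $f(S)\ge k$ for every $S$. In both cases, $\psi(\gamma\mathbf 1)=-4\gamma(1-\gamma)N$, so
$$0\le F(\gamma\mathbf 1)-k\le T\eta N\gamma(4+20\eta).$$
In the yes case, select the $NT$ examples specified by the sign vector, together with $k-NT$ featureless ones. This shows that
$$G^*\ge T\eta N\big(\tfrac{13}{36}-10\eta\big)=\Omega\big(k/(\lambda N)\big),$$
which exceeds $k^{1-\epsilon}$ by our choice of $n$.

Since $4\cdot36/13<11.1$, Lemma 9 applies for large $N$ with $\tau=k$ and $r_0=11.5\gamma$. ∎

### B.3 Proof of Theorem 3

**A homogeneous form.** Again let $T=\lfloor k/(2N)\rfloor$. Index $\mathbb R^{2NT}$ by triples $(\pm,j,l)$ with $j\in[N]$ and $l\in[T]$. Consider the projections onto three mutually orthogonal rational subspaces:

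- $P_1$, onto vectors with entries $\pm u_j$, where $u\in\mathcal H$;
- $P_2$, onto constant vectors;
- $P_3$, onto vectors with entries $u_j$, where $\sum_j u_j=0$.

For $z\in\mathbb R^{2NT}$, let $\bar z_j^\pm$ be its averages over $l$. Put $s=\bar z^+-\bar z^-$ and $t=\bar z^++\bar z^-$, and let $\bar t$ be the mean of $t$. Then
$$\|P_1z\|^2=\tfrac T2\|\Pi s\|^2,\qquad\|P_2z\|^2=\tfrac T2N\bar t^2,\qquad\|P_3z\|^2=\tfrac T2\|t-\bar t\mathbf 1\|^2.$$
The matrix $X=0.9I+0.1P_1-0.1P_2-0.9P_3$ has operator norm at most 1. Define
$$\psi(z)=\|Xz\|^2-0.81\|z\|^2=0.19\|P_1z\|^2-0.17\|P_2z\|^2-0.81\|P_3z\|^2.$$

In the yes case, a sign vector $s\in\mathcal H$ defines a 0/1 vector $z$ with $t=\mathbf 1$ and $\psi(z)=0.01NT$.

In the no case, let $z\ge0$, so that $|s_j|\le t_j$. Clipping $s$ to $[-\bar t,\bar t]$ moves it by at most $\|t-\bar t\mathbf 1\|$. By (4),
$$\|P_1z\|\le\sqrt{2/3}\,\|P_2z\|+\|P_3z\|.$$
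Cauchy–Schwarz now gives
$$\|P_1z\|^2\le\big(\tfrac2{51}+\tfrac1{81}\big)\big(17\|P_2z\|^2+81\|P_3z\|^2\big).$$
Since $19(\frac2{51}+\frac1{81})<1$, we conclude that $\psi(z)\le0$.

**The dataset.** Let $y=1+0.405/\Lambda$. Include $(X_i/y,\,y)$ once for each column $X_i$, and let the remaining examples equal $(0,1)$. If $z$ indicates the columns selected by $S$, then $\|z\|^2=|z|$ and $\Lambda I\preceq H\preceq(\Lambda+1)I$. Equation (5) gives
$$\psi(z)-2|z|/\Lambda\le\Lambda\big(k-f(S)\big)\le\psi(z).$$

**The gap.** In the no case, $f\ge k$. In the yes case, some $S$ has $\Lambda(k-f(S))\ge(0.01-o(1))NT$.

Each $P_i$ has rank at most $N$, and $P_1\mathbf 1=P_3\mathbf 1=0$. For a random set, (3) therefore gives $\mathbb E\psi(z)=-0.34\gamma^2NT+O(\gamma N)$. Also, $\mathbb E|z|/\Lambda\le\gamma/\lambda$. Since $\kappa>1/2$, we can choose $n$ so that $\gamma T\to\infty$. Hence
$$\Lambda\big(\mathbb Ef(S_{\rm rand})-k\big)=(0.34+o(1))\gamma^2NT.$$
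Lemma 9 applies with $\tau=k$ and $r_0=34.5\gamma^2$. ∎

### B.4 Proof of Theorem 4

We reduce from positive 1-in-3 SAT [17] with $N$ variables and $m\ge1$ clauses. Form the following equations, each of the shape $a^\top\xi=1$:

- $\xi_j=1$ and $-\xi_j=1$ for each variable $j$;
- $-(\xi_i+\xi_j+\xi_l)=1$ for each clause $\{i,j,l\}$.

Say that $\xi\in\mathbb R^N$ *hits* an equation if $|1-a^\top\xi|<1/4$, and *misses* it otherwise. Every $\xi$ hits at most $K=N+m$ equations.

A satisfying sign vector solves $K$ equations exactly. Conversely, suppose that $\xi$ hits $K$ equations. Then it hits every clause and one equation per variable. Rounding $\xi$ to signs leaves each clause with an integer error smaller than 1, so the formula is satisfiable.

Let $T=\lceil k/K\rceil$, with $n$ large enough that $T\ge2K$. For each equation, include $T$ examples with $x=(1,a)$ and $y=1$. These number at most $T(2K-1)\le2k\le n$. The remaining examples have $x=(1,0)$ and $y=1$, and count as always missed.

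For $t\ne0$, the model $w=(1-t,\,t\xi)$ has residuals $t(1-a^\top\xi)$. Models with first coordinate 1 cost at least $\Lambda$. Hence, if every $\xi$ misses examples of total $p$-weight at least $\omega$,
$$F(p)\ge\min_t\big\{\Lambda(1-2t)+\omega t^2/16\big\}=\Lambda-16\Lambda^2/\omega.\tag{7}$$

Every $\xi$ misses at least $n-TK\ge n/4$ examples, and $w=(1,0)$ fits all examples exactly. Therefore
$$\Lambda(1-64\lambda)\le F(\gamma\mathbf 1)\le\Lambda.$$

In the no case, every $\xi$ misses at least $k-T(K-1)\ge T/2\ge k/(2K)$ members of any $k$-set. By (7), $f\ge\tau:=\Lambda(1-32\lambda K)$.

In the yes case, select $k$ examples solved by a satisfying sign vector, and take $t=1/(N+1)$. The cost is $\Lambda N/(N+1)$. Thus $G^*\ge\Lambda/(2N+2)$ once $128\lambda(N+1)\le1$.

Lemma 9 applies with $r_0=64\lambda K(N+1)$, which is at most $\lambda^{1-\epsilon}/2$ by our choice of $n$. ∎

### B.5 Proof of Theorem 5

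Given a graph $([N],E)$ and a rational $\theta>0$, it is NP-hard to decide whether some vertex set $U$ has fewer than $\theta|U|(N-|U|)$ edges leaving it [18].

Put $Q=2|E|$ and $C=c/Q$. Choose $n$ so that $k\ge N^2$ and $Q\le n^\epsilon$, and let $\eta=1/(2+2C\theta)$. All labels are 1, and the features are as follows.

- Each edge $ij$ gives two singleton validation sets, with features $\pm\eta(e_i-e_j)$.
- Each pair $i<j$ gives two training examples, with features $\pm\eta C\theta(e_i-e_j)$.
- The remaining training examples, at least $k$ of them, have feature 0.

For real $v$, the sum $((1-v)^2-1)_++((1+v)^2-1)_+$ lies between $2|v|$ and $2|v|+2v^2$. The objective in (1) is therefore
$$k-2\Big\langle\sum_i p_ix_i,\,w\Big\rangle+2\eta C\sum_{ij\in E}|w_i-w_j|+R(w),\qquad0\le R(w)=O(\|w\|^2).$$
Thus $F(p)\le k$. By scaling $w$ towards zero, the inequality is strict exactly when some $w$ satisfies
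$$\Big\langle\sum_i p_ix_i,\,w\Big\rangle>\eta C\sum_{ij\in E}|w_i-w_j|.\tag{8}$$
For a given $p$, this is decidable by linear programming. The left side vanishes for $p=\gamma\mathbf 1$ and for a set of featureless examples, so both have value $k$.

The maximum of the left side of (8) over $k$-sets is $\eta C\theta\sum_{i<j}|w_i-w_j|$. Hence some set has $f(S)<k$ exactly when some $w$ satisfies
$$\theta\sum_{i<j}|w_i-w_j|>\sum_{ij\in E}|w_i-w_j|.$$
Writing both sides as integrals over the level sets of $w$ shows that this happens exactly when the required set $U$ exists. This proves the first claim. Lemma 9, with $\tau=k$ and $r_0=0$, proves the second. ∎

## C Proofs of the results in Section 4

### C.1 Proof of Lemma 6

Write $m_q=M_q(w_0)-\delta$, and define
$$\Psi(\Delta)=2\Big\langle\Lambda w_0-\gamma\sum_i r_ix_i,\,\Delta\Big\rangle+C\sum_q\Big[\big(m_q+\langle\nabla M_q(w_0),\Delta\rangle\big)_+-(m_q)_+\Big].$$
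Each $M_q(w_0+\Delta)$ exceeds its linearization by an amount in $[0,x_{\max}^2\|\Delta\|^2]$. The objective in (1) at $w_0+\Delta$ therefore equals
$$F(\gamma\mathbf 1)-\ell(p)-2\langle g(p),\Delta\rangle+\Psi(\Delta)+R_p(\Delta),\tag{9}$$
where $\Lambda\|\Delta\|^2\le R_p(\Delta)\le(1+\rho)\Lambda\|\Delta\|^2$.

The function $\Psi$ is convex and $\Psi(0)=0$, so $\Psi(t\Delta)\le t\Psi(\Delta)$ for $t\in[0,1]$. Optimality of $w_0$ at $p=\gamma\mathbf 1$ gives $0\le t\Psi(\Delta)+O(t^2)$, and hence $\Psi\ge0$. Along any direction in $\ker B$, the function $\Psi$ is affine and bounded below, so it is constant. Thus $\Psi(\Delta)=\Psi(B\Delta)$.

Define
$$\phi(u)=\max_{\Delta\in\operatorname{range}B}\big\{2\langle u,\Delta\rangle-\Psi(\Delta)-\Lambda\|\Delta\|^2\big\}.$$
This function is convex and lies between $0$ and $\|u\|^2/\Lambda$. Splitting $\Delta$ orthogonally gives
$$h(p)=\max_\Delta\big\{2\langle g(p),\Delta\rangle-\Psi(\Delta)-\Lambda\|\Delta\|^2\big\}.$$
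The upper bound on $G$ now follows from (9). For the lower bound, take a maximizer $\Delta$ and substitute $\Delta/(1+\rho)$ in (9). ∎

### C.2 Proof of Lemma 7

Regard $v$ and $\sigma$ as step functions on $[0,n]$, with $v$ nonincreasing. Let $\mu_j$ be the mean of $v$ on block $j$, and put $\Theta=km\sum_j\mu_j^2$. Since $\langle v,p^j\rangle=k\mu_j$, the left side of the lemma equals $\gamma\Theta$. We must show that $(\int\sigma|v|)^2\le3.5\,\Theta$. Note that $J\ge2$ and $m\le3k/2$.

*Case 1: $v\ge0$ on the first block and $v\le0$ on the last.* These two blocks contribute at most
$$\tfrac m2\big(|\mu_1|+|\mu_J|\big)\le\sqrt{m\Theta/(2k)}\le\sqrt{3\Theta/4}.$$
On an interior block $j$, we have $v_+\le(\mu_{j-1})_+$ and $v_-\le(\mu_{j+1})_-$. The integral of $v^2$ over the interior blocks is therefore at most $m\sum_j\mu_j^2=\Theta/k$. By Cauchy–Schwarz, these blocks contribute at most $\sqrt\Theta$. Finally, $(1+\sqrt{3/4})^2<3.5$.

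*Case 2: otherwise.* By symmetry, assume that $v<0$ somewhere on the first block. Then $v<0$ on all the other blocks, and the integral of $v_-$ over them is $m\mu_1$. Since $v_-$ is nondecreasing, its integral over the first block is at most $m\mu_1/(J-1)$. Hence
$$\int\sigma|v|\le\frac12\int|v|=\int v_-\le\frac{J}{J-1}\,m\mu_1.$$
Because $\sum_j\mu_j=0$, we also have $\sum_j\mu_j^2\ge\mu_1^2J/(J-1)$. It follows that $(\int\sigma|v|)^2\le\frac mk\cdot\frac J{J-1}\,\Theta\le3\Theta$. ∎

### C.3 Proof of Theorem 8

**Running time.** The image in Step 1 has dimension at most $Q+1$. A linear functional on it is maximized by scoring the examples and taking the top $k$. The order of the scores is constant on each cell of an arrangement of at most $\binom n2$ hyperplanes. Every vertex is the unique maximizer of a functional in some full-dimensional cell. Enumerating these cells takes $n^{O(Q+1)}$ operations [13]. Step 2 is a semidefinite program, and each rounding solves one convex program.

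**The deterministic candidates.** Let $\Gamma=\mathbb E\,G(\hat S)$. Step 1 lists a maximizer of $\ell$, and $G\ge\ell$ by Lemma 6. Hence $\ell\le\Gamma$ on $\mathcal P$.

For $p\in\mathcal P$, the vector $p'=\frac\gamma{1-\gamma}(\mathbf 1-p)$ also lies in $\mathcal P$, and $\ell(p')=-\frac\gamma{1-\gamma}\ell(p)$. Thus $-\ell(p)\le\frac{1-\gamma}\gamma\Gamma$. Every vector $p$ listed in Steps 1 and 2 consequently satisfies
$$h(p)\le(1+\rho)\big(G(p)-\ell(p)\big)\le(1+\rho)\Gamma/\gamma.$$
Since $\phi$ is convex, Step 1 also lists a maximizer of $\phi(Bg(\cdot))$. We conclude that
$$\max_{p\in\mathcal P}\phi(Bg(p))\le(1+\rho)\Gamma/\gamma,\qquad\|Wb\|^2\le(1+\rho)\Gamma/\gamma.\tag{10}$$

**The block candidates.** Let $R$ be the correlation matrix of $\zeta$, restricted to the coordinates with $\sigma_i>0$. As in [9], the signs of $\zeta$ have second-moment matrix $\frac2\pi\arcsin[R]\succeq\frac2\pi R$, with the arcsine taken entrywise. Therefore
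$$\mathbb E\|W\chi\|^2\ge\tfrac2\pi\langle W^\top W,\Sigma\rangle.$$
We have $\sum_i v_i=0$ because $W\mathbf 1=0$. Also $\sigma_i^2=b_i(1-b_i)$, so Lemma 7 applies. Moreover,
$$\sum_i\sigma_i|v_i|\ge\langle v,\chi\rangle=\|W\chi\|,\qquad\|Wp\|^2\ge\langle v,p\rangle^2 .$$
The terms $\ell(p^j)$ sum to zero. Lemmas 6 and 7 now give
$$\Gamma\ge\mathbb E\,\frac1J\sum_jG(p^j)\ge\frac{\gamma\,\mathbb E\|W\chi\|^2}{3.5(1+\rho)}\ge\frac{\gamma\,\langle W^\top W,\Sigma\rangle}{5.5(1+\rho)}.\tag{11}$$

**Combining the bounds.** Every $k$-set gives a feasible solution in Step 2, so $\max_S\|W\mathbf 1_S\|^2\le\|Wb\|^2+\langle W^\top W,\Sigma\rangle$. By Lemma 6, (10), (11) and $\gamma\le1/2$,
$$G^*\le\Gamma+(1+1+5.5)\frac{(1+\rho)\Gamma}{\gamma}\le\frac{8(1+\rho)}{\gamma}\,\Gamma.\qquad∎$$
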